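\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cs}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Large Deviations Rate for\\
Contextual Ranking and Selection with Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual Ranking and Selection uses noisy observations to find the best of finitely many alternatives under each of finitely many contexts. Cakmak, Gao and Zhou determined the exponential rate at which the expected and worst-case probabilities of false selection vanish when the alternatives are ranked by a Gaussian process posterior mean. Their proof runs a recursion over the contexts and then applies the G\"artner--Ellis theorem. We give a short proof that needs neither. The posterior mean is an affine function of the sample means whose matrix tends to the identity, so the rate can be read off the tail of a one-dimensional normal distribution. The argument also covers priors that correlate different alternatives. Two examples show that the conditions of a nonsingular prior and a static allocation cannot be omitted.
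\end{abstract}

\section{INTRODUCTION}
In Ranking \& Selection (R\&S), a decision maker spends a simulation budget on several alternatives and then reports the one that appears to have the largest mean reward. The report can be wrong, and a standard way to compare allocations of the budget is the exponential rate at which the probability of false selection ($PFS$) decays. When the rewards also depend on a \emph{context}, such as the characteristics of a patient, one selection has to be made per context. A Gaussian process (GP) model lets these selections share data. The estimate for one context then involves the observations from all the others, and the rate has to be derived anew.

In this work, we revisit the theorem of Cakmak, Gao and Zhou \cite[Theorem 4.1]{CGZ} that gives this rate. It says that ranking by the GP posterior mean has the same exponent as ranking by sample means. Our aim is a simpler proof.

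The large deviations treatment of budget allocation goes back to \cite{GJ}, which reduces the $PFS$ to pairwise comparisons and computes their rates for sample means. \cite{GDC,DGC} carry this over to finitely many contexts, and \cite{DGC,ZR} treat linear regression predictors. The work closest to ours is \cite{CGZ}, whose proof is the only earlier one we know for the GP predictor in this setting. It conditions on one context at a time, finds the limiting mean and variance of the Gaussian predictor from the resulting recursion, and continues along the G\"artner--Ellis route of \cite{GJ}. All our comparisons and theorem numbers refer to the arXiv text \cite{CGZ}; we have not examined the proofs in its journal version \cite{CWGZ}.

The ingredients we use are known. That a GP predictor depends on replicated observations only through their averages is familiar from stochastic kriging; see \cite{ANS} and \cite[Lemma 3.1]{BGL}. The normal tail estimate is from \cite{Gordon}, and \cite[Section 6.2]{CGZ} already applies it to sample means. The reduction to pairwise comparisons is that of \cite{GJ,GDC}. Our contributions are the following.
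\begin{itemize}
    \item We show that these three facts prove the whole theorem in less than a page, with no recursion and no result from large deviations theory.

    \item The proof does not use independence of the GP models across alternatives, which the derivation in \cite{CGZ} does. It also shows that the prior changes the $PFS$ by at most a constant factor.

    \item We show by example that the formula can fail for a singular prior and for an adaptive allocation. The second example is an instance of a phenomenon studied in \cite{WZ,LW}. It also shows that the separate rate claim for an adaptive policy in \cite[Theorem 6.10]{CGZ} does not hold as stated.
\end{itemize}

\section{PROBLEM FORMULATION}\label{sec-formulation}
Let $\K$ be a finite set of at least two alternatives, and let $\Cs\subset\mathbb{R}^d$ be a finite set of contexts. We write $x=(k,c)$ for an alternative-context pair and treat functions of $x$ as column vectors. An observation at $x$ has distribution $\mathcal{N}(F(x),\sigma^2(x))$, where the reward $F(x)$ is a fixed unknown number and $\sigma^2(x)>0$. The noise is independent across observations. The best alternative for context $c$ is
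\[
    \pi^*(c)=\arg\max_{k\in\K}F(k,c).
\]

With a budget of $n$, we sample the pairs $x_1,\dots,x_n$ and observe $y_1,\dots,y_n$. Let $N_n(x)$ be the number of observations at $x$, and let $\overline{Y}_n(x)$ be their average. The allocation is \emph{static} if, for each $n$, the pairs are fixed before any data are seen.

Given an estimate $\mu_n$ of $F$, we select a maximizer $\pi^n(c)$ of $\mu_n(\cdot,c)$, with ties broken arbitrarily. Put $PFS^n(c)=P(\pi^n(c)\neq\pi^*(c))$. For positive weights $w(c)$ that sum to one, the expected and worst-case probabilities of false selection are
\[
    PFS^n_E=\sum_{c\in\Cs}w(c)\,PFS^n(c),
    \qquad
    PFS^n_M=\max_{c\in\Cs}PFS^n(c).
\]
They are the complements of the two contextual probabilities of correct selection in \cite{CGZ}.

\section{STATISTICAL MODEL}\label{sec-model}
On the finite set $\K\times\Cs$, a GP prior is a mean vector $\mu_0$ together with a covariance matrix $\Sigma_0$. Both are held fixed. The prior serves only to define the estimate, and all probabilities are taken over the observation noise. The estimate is the usual posterior mean,
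\begin{equation}\label{eq-mean}
    \mu_n(x)=\mu_0(x)+\sum_{j=1}^n\Sigma_0(x,x_j)\,\alpha_j,
\end{equation}
where $\alpha\in\mathbb{R}^n$ is the unique solution of the linear system
\begin{equation}\label{eq-system}
    \sum_{j=1}^n\Sigma_0(x_i,x_j)\,\alpha_j+\sigma^2(x_i)\,\alpha_i=y_i-\mu_0(x_i),
    \qquad i=1,\dots,n.
\end{equation}

The model of \cite{CGZ} has a separate GP for each alternative. This is the case in which $\Sigma_0$ is block diagonal, with one block $\Sigma_0(\Cs,\Cs;k)$ for each $k$. We do not need this structure, only that $\Sigma_0$ is positive definite. That condition appears in \cite[Assumption 6.1]{CGZ} and is automatic for the squared exponential and Mat\'ern kernels used there. Indeed, these kernels have a positive spectral density $S$ \cite[Section 4.2]{RW} and the contexts are distinct, so every real vector $a\neq0$ satisfies
\[
    a^\top\Sigma_0(\Cs,\Cs;k)\,a
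    =\int_{\mathbb{R}^d}\Big|\sum_{c\in\Cs}a_c\,e^{\mathrm{i}\langle\omega,c\rangle}\Big|^2S(\omega)\,d\omega>0 .
\]

\section{THE LARGE DEVIATIONS RATE FUNCTION}\label{sec-rate}
We now state the theorem of \cite{CGZ}, with its standing conventions written out. Its proof there treats the counts as the nonrandom numbers $N_n(x)=np(x)>0$ and sets rounding aside. We only ask that $N_n(x)/n$ converge to $p(x)$.

\begin{theorem}\label{thm-main}
In the setting of Sections \ref{sec-formulation} and \ref{sec-model}, suppose that each context has a unique best alternative and that $\Sigma_0$ is positive definite. Under any static allocation with $N_n(x)/n\to p(x)>0$ for all $x$,
\begin{equation}\label{eq-rate}
    \lim_{n\to\infty}\frac1n\log PFS^n_\sim
    =-\min_{c\in\Cs}\min_{k\neq\pi^*(c)}
    \frac{\big(F(\pi^*(c),c)-F(k,c)\big)^2}
    {2\big(\sigma^2(\pi^*(c),c)/p(\pi^*(c),c)+\sigma^2(k,c)/p(k,c)\big)}
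\end{equation}
holds both for $PFS^n_\sim=PFS^n_E$ and for $PFS^n_\sim=PFS^n_M$.
\end{theorem}

The idea is to handle all pairs at once. Averaging the equations \eqref{eq-system} that belong to the same pair gives
\[
    \mu_n=\mu_0+\Sigma_0(\Sigma_0+V_n)^{-1}(\overline{Y}_n-\mu_0),
\]
where $V_n$ is the covariance matrix of $\overline{Y}_n$. These matrices have a fixed size and $V_n\to0$, so the matrix in front tends to the identity. Each estimated gap between two alternatives is therefore a normal variable with the same limiting mean and scaled variance as the gap between their sample means. The normal tail gives the probability that it has the wrong sign, and a union bound finishes the argument. Appendix \ref{app-main} contains the complete proof.

Of the steps in \cite[Appendix A]{CGZ}, we keep the union bound and the observation that $\mu_n$ is Gaussian. The single limit $\Sigma_0(\Sigma_0+V_n)^{-1}\to I$ replaces the coupled recursions for intermediate means and covariances, the Sherman--Morrison inversions, and the reordering of contexts used to take limits. The scalar tail estimate replaces the limiting log moment generating function, the two-dimensional G\"artner--Ellis theorem, the Legendre transform, and the constrained minimization taken from \cite{GJ,GDC}. The rate for sample means is not assumed. It is the special case in which the matrix equals $I$.

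Since the proof computes the pairwise error probabilities exactly, it gives more than the exponent.

\begin{corollary}\label{cor-ratio}
Under the conditions of Theorem \ref{thm-main}, let $\overline{PFS}{}^n_\sim$ be the probability of false selection when $\overline{Y}_n$ is used in place of $\mu_n$. Then $PFS^n_\sim/\overline{PFS}{}^n_\sim$ stays bounded away from $0$ and $\infty$ as $n\to\infty$.
\end{corollary}

\section{ROLE OF THE ASSUMPTIONS}\label{sec-assumptions}
The printed statement of \cite[Theorem 4.1]{CGZ} does not mention that the prior is nonsingular or that the allocation is static. This section shows that it would be false without either condition. Nothing here is needed for Theorem \ref{thm-main}, and the proofs are in Appendix \ref{app-rest}.

\subsection{Singular Priors}
A singular prior confines $\mu_n$ to a proper affine subspace, which may contain no vector that ranks the alternatives correctly.

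\begin{proposition}\label{prop-singular}
Let $\K=\{1,2\}$, $\Cs=\{-1,0,1\}$, $F(1,c)=c^2$ and $F(2,c)=1/2$. Give the two alternatives independent priors with mean zero and kernel $1+cc'$. Under any static allocation that samples every pair,
\[
    PFS^n_M\geq PFS^n_E\geq\min_{c}w(c).
\]
\end{proposition}

The left side of \eqref{eq-rate} is then zero, while the right side is negative. The prior correlations between distinct contexts are $0$ and $1/\sqrt2$ here, so it would not be enough to exclude perfectly correlated contexts.

\subsection{Adaptive Allocations}
Consider the GP-C-OCBA policy \cite[Algorithm 1]{CGZ} with a single context, which we drop from the notation. Write $\Sigma_t(k)$ for the posterior variance after $t$ observations. We need only one feature of the policy: after the initial stage, each observation goes either to the current leader $\pi^t$ or to an alternative $k\neq\pi^t$ that minimizes
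\[
    \zeta_t(k)=\frac{(\mu_t(\pi^t)-\mu_t(k))^2}{\Sigma_t(\pi^t)+\Sigma_t(k)} .
\]

\begin{proposition}\label{prop-adaptive}
Take three alternatives with rewards $(1,0,0)$, unit noise variances, and independent $\mathcal{N}(0,1/\lambda)$ priors, where $\lambda\geq0$ and $\lambda=0$ means the uninformative prior. Run GP-C-OCBA from a fixed number $n_0\geq1$ of initial observations per alternative. There is a constant $a$ such that $PFS^n\geq n^{-a}$ for all large $n$.
\end{proposition}

The exponent is again zero, so \eqref{eq-rate} fails for every positive $p$. With $\lambda=0$, this contradicts \cite[Theorem 6.10]{CGZ}, which asserts that the policy attains the optimal static rate. The proof of that theorem applies a formula for fixed sample sizes to sample sizes that depend on the data.

The mechanism is not new. \cite{WZ} shows that OCBA procedures with a constant initial sample size can have subexponential $PFS$, because an unlucky start deprives the best alternative of further samples. For known variances, \cite[Theorem 4]{LW} shows that tied inferior means force a zero exponent on every consistent procedure that tracks the optimal static allocation. We took the tied configuration from that result and verify the conclusion directly for this policy.

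\section{CONCLUSION}
We gave an elementary proof of the large deviations rate for contextual R\&S with a GP predictor. Once the posterior mean is written in terms of the sample means, the theorem follows from the continuity of matrix inversion and the normal tail. The proof applies to every positive definite prior on the alternative-context pairs. The result concerns static allocations, and rates for adaptive policies require separate arguments.

\appendix

\section{Proof of Theorem \ref{thm-main}}\label{app-main}
Let $\Phi$ be the standard normal distribution function. The only result we quote is the tail estimate \cite{Gordon}
\begin{equation}\label{eq-tail}
    \Phi(-t)=(1+o(1))\,\frac{e^{-t^2/2}}{t\sqrt{2\pi}}
    \qquad\text{as } t\to\infty .
\end{equation}
We begin with the stochastic kriging identity \cite{ANS,BGL} and include its proof.

\begin{lemma}\label{lem-average}
Suppose that every pair has been sampled, and let $V_n=\diag(\sigma^2(x)/N_n(x))$. For any prior covariance matrix $\Sigma_0$,
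\[
    \mu_n=\mu_0+W_n(\overline{Y}_n-\mu_0),
    \qquad\text{where } W_n=\Sigma_0(\Sigma_0+V_n)^{-1}.
\]
\end{lemma}

\begin{proof}
Put $\beta(x)=\sum_{j:\,x_j=x}\alpha_j$, so that \eqref{eq-mean} reads $\mu_n=\mu_0+\Sigma_0\beta$. For each $x$, average the $N_n(x)$ equations in \eqref{eq-system} that have $x_i=x$. This gives $(\Sigma_0+V_n)\beta=\overline{Y}_n-\mu_0$, and $\Sigma_0+V_n$ is invertible because it is positive definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Take $n$ large enough that every pair is sampled. The allocation is static, so $\overline{Y}_n\sim\mathcal{N}(F,V_n)$, and $nV_n\to V:=\diag(\sigma^2(x)/p(x))$. Since $V_n\to0$ and $\Sigma_0$ is invertible, $W_n\to I$. By Lemma \ref{lem-average}, $\mu_n$ is a Gaussian vector with
\[
    \E[\mu_n]=\mu_0+W_n(F-\mu_0)\to F,
    \qquad
    n\Cov(\mu_n)=W_n(nV_n)W_n^\top\to V .
\]

Fix $c$ and $k\neq\pi^*(c)$, and write $x^*=(\pi^*(c),c)$ and $x=(k,c)$. The gap $Z_n=\mu_n(x^*)-\mu_n(x)$ is normal, and its mean $m_n$ and variance $s_n^2$ satisfy
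\[
    m_n\to\Delta:=F(x^*)-F(x)>0,
    \qquad
    ns_n^2\to v:=\frac{\sigma^2(x^*)}{p(x^*)}+\frac{\sigma^2(x)}{p(x)}>0 .
\]
For large $n$, we thus have $q_n(k,c):=P(Z_n<0)=P(Z_n\leq0)=\Phi(-m_n/s_n)$. As $m_n/s_n\to\infty$, the estimate \eqref{eq-tail} yields
\begin{equation}\label{eq-pair}
    \frac1n\log q_n(k,c)=-(1+o(1))\,\frac{m_n^2}{2ns_n^2}\;\to\;-\frac{\Delta^2}{2v}.
\end{equation}

A false selection at $c$ occurs if one of its $|\K|-1$ gaps is negative, and only if one of them is nonpositive. Hence, with $Q_n=\max_{c}\max_{k\neq\pi^*(c)}q_n(k,c)$,
\begin{equation}\label{eq-sandwich}
    \Big(\min_c w(c)\Big)\,Q_n\;\leq\;PFS^n_E\;\leq\;PFS^n_M\;\leq\;(|\K|-1)\,Q_n .
\end{equation}
Apply $\frac1n\log$ to \eqref{eq-sandwich}. The constant factors disappear in the limit, and the limit commutes with the finite maximum, so \eqref{eq-pair} gives \eqref{eq-rate}.
\end{proof}

\section{Proofs of the Corollary and the Propositions}\label{app-rest}

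\subsection{Proof of Corollary \ref{cor-ratio}}
\begin{proof}
The proof above also applies to $\overline{Y}_n$, with $W_n$ replaced by $I$. We mark the corresponding quantities with a bar. Since $I-W_n=V_n(\Sigma_0+V_n)^{-1}=O(1/n)$, we have $m_n=\Delta+O(1/n)$ and $s_n^2=\bar s_n^2+O(1/n^2)$. Put $t_n=m_n/s_n$ and $\bar t_n=\Delta/\bar s_n$. Because $n\bar s_n^2\to v>0$,
\[
    t_n^2=\bar t_n^{\,2}\,(1+O(1/n))=\bar t_n^{\,2}+O(1).
\]
By \eqref{eq-tail}, each ratio $q_n(k,c)/\bar q_n(k,c)=\Phi(-t_n)/\Phi(-\bar t_n)$ stays bounded away from $0$ and $\infty$. Now apply \eqref{eq-sandwich} to both estimates.
\end{proof}

\subsection{Proof of Proposition \ref{prop-singular}}
\begin{proof}
By \eqref{eq-mean}, the function $g(c)=\mu_n(1,c)-\mu_n(2,c)$ is affine in $c$, so $2g(0)=g(-1)+g(1)$. Correct selection at all three contexts requires $g(\pm1)\geq0\geq g(0)$, and hence $g(0)=0$.

This event has probability zero. Indeed, $\Sigma_0$ has no zero row, so neither does $W_n$. By Lemma \ref{lem-average}, the independent normal variables $\mu_n(1,0)$ and $\mu_n(2,0)$ then have positive variances. It follows that $\sum_c PFS^n(c)\geq1$, which implies the claim.
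\end{proof}

\subsection{Proof of Proposition \ref{prop-adaptive}}
\begin{proof}
Draw an independent stream of observations for each alternative in advance, and let $S_j(k)$ be the sum of the first $j$ terms of stream $k$. After $j\geq1$ observations, alternative $k$ has posterior mean $S_j(k)/(j+\lambda)$ and posterior variance $1/(j+\lambda)\leq1$. Fix a large $n$, put $L=2\sqrt{\log n}$, and let $A$ be the event that
\[
    S_{n_0}(1)<-3L(n_0+\lambda)
    \qquad\text{and}\qquad
    |S_j(k)|\leq L\sqrt{j}\quad\text{for } k=2,3 \text{ and } 1\leq j\leq n .
\]
Each of the last $2n$ conditions fails with probability $2\Phi(-L)\leq2e^{-L^2/2}=2/n^2$. By independence of the streams and \eqref{eq-tail},
\[
    P(A)\geq\Big(1-\frac4n\Big)\,
    \Phi\Big(-\frac{3L(n_0+\lambda)+n_0}{\sqrt{n_0}}\Big)\geq n^{-a}
\]
for a constant $a$ that depends only on $n_0$ and $\lambda$.

On $A$, consider a time $t$ with $3n_0\leq t\leq n$ at which alternative $1$ still has only its initial observations. Then $\mu_t(1)<-3L$, while $|\mu_t(k)|\leq L\sqrt{\Sigma_t(k)}\leq L$ for $k=2,3$. The leader is therefore $2$ or $3$. If $k$ is the other of these two, then
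\[
    \zeta_t(k)\leq
    \frac{L^2\big(\sqrt{\Sigma_t(2)}+\sqrt{\Sigma_t(3)}\big)^2}{\Sigma_t(2)+\Sigma_t(3)}
    \leq2L^2=\frac{(2L)^2}{2}<\zeta_t(1).
\]
Alternative $1$ is neither the leader nor a minimizer of $\zeta_t$, so it does not receive the next observation. By induction, it still has only its initial observations at time $n$, and it is not selected. Hence $PFS^n\geq P(A)\geq n^{-a}$.
\end{proof}

\end{document}
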